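# Sharp Sample Complexity of Linear System Identification Under Heavy-tailed Noise and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the transition matrix $A$ of a $d$-dimensional linear system can be learned from $N$ independent trajectories when the noise coordinates have kurtosis at most $\kappa$. For this problem, Kanakeri and Mitra obtained an error of order $d^{3/2}\sqrt{\log(1/\delta)/N}$, up to a Gramian factor. Their required number of trajectories can be exponential in the trajectory length. We reduce the error to $\sqrt{(d+\log(1/\delta))/N}$, improve the Gramian factor, and require only $N\gtrsim\kappa d^2\log(1/\delta)$, for every $A$ and every trajectory length. Both the error and the requirement on $N$ are optimal up to universal constants. A polynomial-time algorithm attains the same error when $N$ exceeds this threshold by a factor $\log^3(ed)$. When an adversary replaces a fraction $\eta$ of the trajectories, we determine the minimax error as well: its additional term is of order $\eta d\sqrt\kappa$.

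## 1 Introduction

A controller designed from data relies on an estimated model, so one needs to know how much data an accurate model requires. The question is well understood for Gaussian disturbances. Real disturbances may contain rare large shocks, and some recorded experiments may be faulty. *What do these imperfections cost, in accuracy and in the number of experiments?*

We answer this for the system $x_{t+1}=Ax_t+w_t$, observed along $N$ independent trajectories of length $T$. The noise is isotropic, and each coordinate has kurtosis at most $\kappa$. Define

$$G_t=\sum_{j=0}^{t-1}A^j(A^j)^\top,\qquad \Gamma=\sum_{t=1}^TG_t\succeq G_T .$$

**Related Work.** Finite-sample theory under light tails was developed in [2, 3, 4], among others. The many-trajectory regime is studied in [5], and instance-specific rates for sub-Gaussian noise are given in [6].

The closest work is that of Kanakeri and Mitra [1], who take a geometric median of least-squares estimates. Their main theorem states that, with probability $1-\delta$,

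$$\|\hat A-A\|\le Cd^{3/2}\sqrt{\frac{\log(1/\delta)}{N\lambda_{\min}(G_T)}}\quad\text{if}\quad N\ge C\,C_A\,\kappa d^2\log(1/\delta),\tag{1}$$

where $C_A=\big(\sum_{t<T}\|A^t\|^2/\lambda_{\min}(G_T)\big)^2\ge1$. Corrupting $\eta N$ trajectories adds a term of order $d^{3/2}\sqrt{\eta/\lambda_{\min}(G_T)}$. They leave open whether the Gaussian rate is attainable, and whether the dependence on $A$, $d$ and $\kappa$ is necessary.

Partially observed heavy-tailed systems are treated in [7, 8]. For one trajectory of a stable system, [9] analyzes least squares under a finite $p$-th moment, with polynomial dependence on $1/\delta$. Attacks on one trajectory of a stable system with light-tailed noise are considered in [10, 11]. Spectral-norm estimators of the mean of a heavy-tailed random matrix appear in [12, 13, 14]. We are not aware of an answer to the following question.

*Under the noise model of [1], what is the optimal error, and how many trajectories are needed to attain it?*

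Our contributions are as follows.

- **The Optimal Rate.** Theorem 2 replaces $d^{3/2}\sqrt{\log(1/\delta)}$ in (1) by $\sqrt{d+\log(1/\delta)}$. It also replaces $G_T$ by $\Gamma$ and removes $C_A$. No stability assumption is made.
- **Efficient Algorithms.** Theorem 1 attains the Gaussian benchmark stated in [1] in polynomial time, with the optimal number of trajectories. The sharper rate of Theorem 2 is attained in polynomial time with a factor $\log^3(ed)$ more.
- **Optimal Robustness to Outliers.** Theorem 3 gives an error that is linear in $\eta$.
- **Matching Lower Bounds.** Theorem 4 shows that every term in our final bound is necessary, as is the threshold $N\asymp\kappa d^2(\log(1/\delta)+\eta N)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_4$, $\|\cdot\|_*$ for the Frobenius, Schatten-4 and nuclear norms. The map $\operatorname{clip}_b$ projects $\mathbb R$ onto $[-b,b]$. Universal constants $c,C$ may vary between occurrences, while subscripted constants are fixed. We abbreviate

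$$\ell=\log(1/\delta),\qquad \nu=\kappa d^2,\qquad \Lambda=\log(ed).$$

## 2 Problem Formulation

Let $A\in\mathbb R^{d\times d}$ be arbitrary and unknown, and let

$$x_{t+1}=Ax_t+w_t,\qquad x_0=0.\tag{2}$$

The vectors $w_t$ are i.i.d. and centered, with

$$\mathbb E[w_tw_t^\top]=\sigma^2I,\qquad \mathbb E[w_t(i)^4]\le\kappa\sigma^4\quad(1\le i\le d).\tag{3}$$

**Data Collection.** The system produces $N$ independent trajectories $(x_1,\dots,x_{T+1})$, where $T\ge1$. A possibly randomized adversary inspects all of them and replaces at most $\eta N$ by arbitrary sequences. We call the data before replacement *clean*.

**Problem 1.** Given $\delta\in(0,1/8]$ and $\eta\ge0$, find the infimum $\varepsilon^*$ of those $\varepsilon$ for which some estimator satisfies

$$\mathbb P\Big(\sqrt{\lambda_{\min}(\Gamma)}\,\|\hat A-A\|\le\varepsilon\Big)\ge1-\delta$$

for every $A$, every noise law obeying (3), and every adversary.

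We make two comments.

1. This is the model of [1], whose main theorem concerns $\eta=0$. The noise may be asymmetric and may have atoms, and its coordinates may be dependent.
2. Our upper bounds control $\|(\hat A-A)\Gamma^{1/2}\|$, which is at least $\sqrt{\lambda_{\min}(\Gamma)}\|\hat A-A\|$.

## 3 The Identification Algorithm

Given an odd number of points in a normed space, their *center* is the point among them whose median distance to all of them is smallest. If a majority lie within $r$ of a target, the triangle inequality places the center within $3r$ of it [16].

**Step 1: Differencing and Bucketing.** Pair the trajectories, and replace each pair by its difference divided by $\sqrt2$. Clean differences obey (2) with symmetric noise satisfying

$$\mathbb E[ww^\top]=\sigma^2I,\qquad \mathbb E\|w\|^4\le2\nu\sigma^4.\tag{4}$$

In the algorithm and its analysis, "trajectory" means such a difference. Let $K$ be the least odd integer with $K\ge C_0(\ell+\eta N)$, where $C_0\ge100$. Put $M=\lfloor N/(4K)\rfloor$ and $n=MK$. Form $K$ calibration buckets and $K$ estimation buckets, each of size $M$.

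**Step 2: Calibration.** From each calibration bucket, compute

$$\hat\Gamma=\frac1M\sum_i\sum_{t=1}^Tx_t^{(i)}x_t^{(i)\top},\qquad\hat\sigma^2=\frac1{Md}\sum_i\|x_1^{(i)}\|^2 .$$

Steps 3 and 4 are run on the estimation buckets once for each of these $K$ pairs. For a given pair, set

$$y_t=\hat\Gamma^{-1/2}x_t,\qquad\Theta^*=A\hat\Gamma^{1/2},\qquad\tau^2=Ld\hat\sigma^2,\qquad\psi(r)=\frac r{\sqrt{1+\|r\|^2/\tau^2}},$$

where $L$ is a large universal constant. Thus $x_{t+1}=\Theta^*y_t+w_t$.

**Step 3: Local Estimation per Bucket.** The score of estimation bucket $\mathcal B_j$ is

$$g_j(\Theta)=\frac1M\sum_{i\in\mathcal B_j}\sum_{t=1}^T\psi\big(x^{(i)}_{t+1}-\Theta y^{(i)}_t\big)y_t^{(i)\top}.$$

Starting from the bucket's least-squares fit, iterate $\Theta\leftarrow\Theta+g_j(\Theta)/2$ until $\|g_j(\Theta)\|_F\le\hat\sigma/\sqrt M$, for at most $CdTM$ steps. Let $\Theta_0$ be the spectral-norm center of the $K$ results.

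**Step 4: Boosting.** Starting from $\Theta_0$, perform $\lceil\log_2K\rceil$ updates $\Theta\leftarrow\Theta+U(\Theta)$, using one of two rules.

- *Median rule.* Let $U(\Theta)$ minimize, over matrices $U$,
$$\sup_{\|u\|=\|v\|=1}\ \operatorname{median}_j\,|u^\top(g_j(\Theta)-U)v| .$$
- *Spectral rule.* Put $R=c_0M/\Lambda^2$ and $\chi_t=\mathbf 1\{\sum_{s\le t}\|y_s\|^2\le R\}$. For the $n$ estimation trajectories, define
$$h_i(\Theta)=\sum_{t=1}^T\chi^{(i)}_t\psi\big(x^{(i)}_{t+1}-\Theta y^{(i)}_t\big)y_t^{(i)\top},\qquad\lambda_\Theta(q)=\sup_{\|V\|_F=1}\sum_iq_i\langle V,h_i(\Theta)\rangle^2 .$$
Minimize $\lambda_\Theta(q)$ to within a factor 2 over $q\in[0,1]^n$ with $\sum_i(1-q_i)\le C_1K$. This is a semidefinite program. Set $U(\Theta)=\frac1n\sum_iq_ih_i(\Theta)$.

The last iterate $\hat\Theta$ gives the candidate $\hat\Theta\hat\Gamma^{-1/2}$.

**Step 5: Voting.** Choose a calibration matrix $\bar\Gamma$ such that $\frac12\hat\Gamma\preceq\bar\Gamma\preceq2\hat\Gamma$ for a majority of the calibration matrices $\hat\Gamma$. Return the center $\hat A$ of the $K$ candidates in the norm $X\mapsto\|X\bar\Gamma^{1/2}\|$.

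Any step that is undefined, for instance because $\hat\Gamma$ is singular, returns zero. The algorithm takes $\delta$ and $\eta$ as inputs and needs neither $\sigma$ nor $\kappa$. Running time is counted in arithmetic operations.

Several components are borrowed. Bucketing of trajectories follows [1], and differencing before a Huber-type regression is used in [15]. Iterating a robust gradient estimate follows [17]. The median rule adapts the estimator of [14], and the spectral rule and its analysis follow the stability approach of [18].

## 4 Warm Up: Estimation Without Boosting

We first omit Step 4, so that $\hat\Theta=\Theta_0$.

**Theorem 1.** *Assume (2), (3) and $N\ge C\kappa d^2(\ell+\eta N)$. Without Step 4, the algorithm runs in polynomial time and, with probability at least $1-\delta$,*

$$\|(\hat A-A)\Gamma^{1/2}\|\le C\sqrt{d\Big(\frac{\log(1/\delta)}N+\eta\Big)} .$$

**Discussion.** For $\eta=0$, this gains a factor $d$ over (1). It implies the Gaussian benchmark $\sqrt{d\ell/(N\lambda_{\min}(G_T))}$ that [1] sought to match. The other gains can also be large. For $A=\operatorname{diag}(2,0,\dots,0)$ with $d\ge2$, one has $C_A\ge16^{T-1}$ and $\lambda_{\min}(G_T)=1$, while $\lambda_{\min}(\Gamma)=T$.

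**Proof Sketch for Theorem 1.** The algorithm is scale invariant, so we take $\sigma=1$ from now on. For a clean trajectory, put

$$z_t=\Gamma^{-1/2}x_t,\qquad S=\sum_{t=1}^Tz_tz_t^\top,\qquad\text{so that}\quad \mathbb ES=I.$$

The first lemma removes $C_A$.

**Lemma 1 (Moments of a trajectory).** *For every $A$, every $T$ and every unit vector $v$:*

*(a) $\mathbb E(v^\top Sv)^2\le C\nu$, $\ \mathbb E[v^\top Sv\,\operatorname{tr}S]\le C\nu\Lambda$, and $\sum_t\mathbb E\|z_t\|^4\le C\nu\Lambda$.*

*(b) $\mathbb E\|S\|_4^2\le C\nu$. Consequently, if $0\preceq Y\preceq S$, then i.i.d. copies of $Y$ satisfy*

$$\mathbb E\Big\|\frac1m\sum_{i\le m}Y_i-\mathbb EY\Big\|^2\le \frac{C\nu}m .$$

For $m$ clean trajectories, order the pairs $a=(i,t)$, $1\le t\le T$, lexicographically, and write $\psi_a=\psi(w_a)$. A quantity indexed by $a$ is *predictable* if it depends only on the noise preceding $w_a$ and on independent external randomness.

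**Lemma 2 (Size of the score).** *Fix $\hat\sigma^2\in[1/2,2]$ and $L\ge1$, and let $m\ge L^3\nu$. For predictable $\epsilon_a\in[-1,1]$, each of*

$$\mathbb E\Big\|\sum_a\epsilon_a\psi_az_a^\top\Big\|,\qquad\mathbb E\Big\|\sum_a\|\psi_a\|^2z_az_a^\top\Big\|^{1/2},\qquad\mathbb E\Big\|\sum_a\|z_a\|^2\psi_a\psi_a^\top\Big\|^{1/2}$$

*is at most $C\sqrt{dm}$, with $C$ independent of $L$.*

The next lemma is deterministic. It shows that the score is almost linear in the spectral norm.

**Lemma 3 (Linearization).** *Let finitely many pairs $(y_a,w_a)$ and numbers $m,\rho>0$ satisfy*

1. $\|\frac1m\sum_ay_ay_a^\top-I\|\le1/20$;
2. *both $\|\sum_a\|\psi_a\|^2y_ay_a^\top\|$ and $\|\sum_a\|y_a\|^2\psi_a\psi_a^\top\|$ are at most $10^{-4}m\tau^2$;*
3. $\rho\max_a\|y_a\|\le\tau/100$.

*Then, whenever $\|\Delta\|\le\rho$,*

$$\Big\|\frac1m\sum_a\big(\psi(w_a+\Delta y_a)-\psi(w_a)\big)y_a^\top-\Delta\Big\|\le\frac{\|\Delta\|}{10}.$$

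*Proof.* Write $\psi(r)=\phi(r)r$, and put $\phi_a=\phi(w_a)$ and $\phi'_a=\phi(w_a+\Delta y_a)$. The function $1/\phi$ is $1/\tau$-Lipschitz, and $1-\phi^2=\|\psi\|^2/\tau^2$. Hence

$$|\phi_a'-\phi_a|\le\phi_a\frac{\|\Delta y_a\|}\tau,\qquad0\le1-\phi'_a\le\frac{\|\psi_a\|^2}{\tau^2}+\frac1{100}.$$

Now decompose

$$\psi(w_a+\Delta y_a)-\psi(w_a)=\Delta y_a-(1-\phi_a')\Delta y_a+(\phi'_a-\phi_a)w_a .$$

The first term contributes $\Delta$, up to an error $\|\Delta\|/20$. The second contributes at most $0.011\|\Delta\|$. Tested against unit vectors $u,v$, the third contributes at most

$$\frac{\|\Delta\|}{m\tau}\sum_a\|y_a\|\,|u^\top\psi_a|\,|v^\top y_a|\le0.011\|\Delta\|,$$

by Cauchy–Schwarz. ∎

These lemmas and a fixed-point argument give error $C\sqrt{d/M}$ in most buckets. Appendix B contains the full proof.

## 5 The Optimal Rate

Step 4 turns the product $d\log(1/\delta)$ into a sum.

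**Theorem 2 (Main Result).** *Assume (2), (3) and*

$$N\ge C\kappa d^2\big(\log(1/\delta)+\eta N\big).\tag{5}$$

*With probability at least $1-\delta$, the algorithm with the median rule satisfies*

$$\|(\hat A-A)\Gamma^{1/2}\|\le C\left(\sqrt{\frac{d+\log(1/\delta)}N}+\sqrt\eta\right).\tag{6}$$

*In particular, for $\eta=0$,*

$$\|\hat A-A\|\le C\sqrt{\frac{d+\log(1/\delta)}{N\,\lambda_{\min}\big(\sum_{t=1}^TG_t\big)}} .$$

*If (5) holds with an extra factor $\log^3(ed)$ on its right side, then the spectral rule achieves (6) in time polynomial in $N$, $T$ and $d$.*

**Discussion.** Since $C_A\ge1$, the hypothesis of (1) implies (5) for $\eta=0$, up to a universal constant. Theorem 4 shows that the error for $\eta=0$ cannot be improved near any matrix $A$, even under Gaussian noise. We do not claim an efficient implementation of the median rule.

**Proof Sketch for Theorem 2.** Call a calibration *accurate* if $\hat\sigma^2\in[1/2,2]$ and the matrix $\Sigma=\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}$ satisfies $\|\Sigma-I\|\le1/100$. Step 3 places $\Theta_0$ within $\rho=C_\rho\sqrt{d/M}$ of $\Theta^*$. On that ball, both rules contract the error.

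**Lemma 4 (Boosting).** *Fix an accurate calibration, and assume the requirement on $N$ for the rule in use. There is an event of probability at least $1-Ce^{-cK}$, determined by the clean estimation data, on which*

$$\|U(\Theta^*-\Delta)-\Delta\|\le\frac12\|\Delta\|+C_2\sqrt{\frac{d+K}n}$$

*for all $\|\Delta\|\le\rho$ and all admissible corruptions. The constant $C_2$ does not depend on $C_\rho$.*

The bound is uniform in $\Delta$, so every iteration can reuse the same data. Appendix C contains the proof.

**Challenges in Analysis.** Under (3), a direction may be excited only once in about $\kappa d^2$ steps. Near the threshold (5), a few observations can therefore carry most of the information about it. Moreover, the dynamics can spread one shock over many directions. Direct use of Frobenius-norm or matrix Bernstein bounds loses at least logarithmic factors in this regime.

**Our methods.** A shock $w_s$ contributes to $S$ a matrix whose $i$-th eigenvalue is at most $\|w_s\|^2/(s+i)$, whatever $A$ is. These bounds are square-summable in the Schatten-4 norm, which gives Lemma 1. For Lemma 2, we separate the few observations of high leverage, whose noise vectors are nearly orthogonal. We compare the remaining sum with a Gaussian matrix, following Tropp's use of Stahl's theorem [19].

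## 6 The Optimal Cost of Adversarial Corruptions

The term $\sqrt\eta$ in (6) already improves on [1] by a factor $d^{3/2}$. A further refinement makes the dependence on $\eta$ linear.

**Theorem 3 (Robustness to corruptions).** *Assume (2), (3) and (5). There is an estimator, using $\delta$, $\eta$ and $\kappa$, such that with probability at least $1-\delta$,*

$$\|(\hat A-A)\Gamma^{1/2}\|\le C\left(\sqrt{\frac{d+\log(1/\delta)}N}+\eta d\sqrt\kappa\right).$$

Under (5), we have $\eta d\sqrt\kappa\le\sqrt\eta$. The estimator runs robust tests on a net, in the tradition of Le Cam and Birgé [20], and is not claimed to be efficient. Rates linear in $\eta$ are known for regression with independent observations and Gaussian errors [21].

The difficulty here is that the score of a whole trajectory is asymmetric, so clipping it creates bias. We instead stop the score in time. This bounds the influence of each trajectory and keeps the score centered at the true parameter. The proof is in Appendix D.

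## 7 Lower Bounds

We write $\Gamma(A)$ to show the dependence on $A$, and put $\operatorname{err}=\sqrt{\lambda_{\min}(\Gamma(A))}\,\|\hat A-A\|$.

**Theorem 4 (Lower bounds).** *Fix $T\ge1$ and any estimator.*

*(a) Let the noise be standard Gaussian and $N\ge d+\ell$. For every $A_0$, there is an $A$ with $\|A-A_0\|^2\le(d+\ell)/(N\lambda_{\min}(\Gamma(A_0)))$ for which $\operatorname{err}\ge c\sqrt{(d+\ell)/N}$ with probability greater than $\delta$.*

*For $d\ge2$ and $\kappa\ge4$, there is also a noise law satisfying (3) with the following two properties.*

*(b) For some $A$ and some adversary, $\operatorname{err}\ge\eta d\sqrt\kappa/16$ with probability greater than $\delta$.*

*(c) If $N\le\kappa d^2(\ell+\eta N)/128$, then for every finite $\varepsilon$ there are an $A$ and an adversary for which $\operatorname{err}\ge\varepsilon$ with probability greater than $\delta$.*

**Discussion.** For $d\ge2$, $\kappa\ge4$ and every $T$, Theorems 3 and 4 solve Problem 1 up to constants:

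$$\varepsilon^*\asymp\sqrt{\frac{d+\ell}N}+\eta d\sqrt\kappa\quad\text{if }\ \kappa d^2\Big(\frac\ell N+\eta\Big)\le c,\qquad\quad\varepsilon^*=\infty\quad\text{if }\ \kappa d^2\Big(\frac\ell N+\eta\Big)\ge128 .$$

In particular, the factor $\kappa d^2$ in the hypothesis of (1) is necessary. Part (a) is a standard testing argument of the kind used in [3, 4]. Part (b) uses the usual link between contamination and total variation [22]. The proofs are in Appendix E.

## 8 Conclusion

Under a fourth-moment assumption, heavy tails raise the number of trajectories required to order $\kappa d^2\log(1/\delta)$. Beyond that point, the Gaussian error is attainable for every system. Three questions remain.

1. Can the factor $\log^3(ed)$ be removed for polynomial-time algorithms?
2. Can the error in Theorem 3 be attained efficiently?
3. Our threshold is a worst case over $A$. How much lower is it for a given stable system with long trajectories?

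## References

[1] V. Kanakeri and A. Mitra. Outlier-robust linear system identification under heavy-tailed noise. *L4DC*, 2025. arXiv:2501.00421.

[2] S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. On the sample complexity of the linear quadratic regulator. *Found. Comput. Math.*, 2020.

[3] M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. *COLT*, 2018.

[4] Y. Jedra and A. Proutiere. Sample complexity lower bounds for linear system identification. *CDC*, 2019.

[5] S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193.

[6] Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.

[7] V. Kanakeri and A. Mitra. Boosting-enabled robust system identification of partially observed LTI systems under heavy-tailed noise. arXiv:2504.18444.

[8] A. Bakshi, A. Liu, A. Moitra and M. Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519.

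[9] X. Yang and S. Shin. Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory. arXiv:2610.00637.

[10] J. Kim and J. Lavaei. Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586.

[11] A. K. Ruwanpathirana and H. Tyagi. RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.

[12] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. arXiv:1605.07129.

[13] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[14] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. arXiv:1806.06233.

[15] A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering. arXiv:2009.12976.

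[16] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[17] A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. *JRSS B*, 2020.

[18] I. Diakonikolas, D. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.

[19] J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365. See also arXiv:2501.16578.

[20] L. Birgé. Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[21] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

[22] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[23] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 1974.

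[24] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[25] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[26] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[27] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[28] H. Stahl. Proof of the BMV conjecture. *Acta Math.*, 2013. See also A. Eremenko, arXiv:1312.6003.

## Appendix A. Preliminary Results and Facts

We use the following known results.

**(F1)** [23] Independent centered matrices satisfy $\mathbb E\|\sum X_i\|_4^2\le C\sum\mathbb E\|X_i\|_4^2$.

**(F2)** [24] Let $Y_i$ be independent $D\times D$ matrices with $0\preceq Y_i\preceq bI$, and let $\mu=\|\sum\mathbb EY_i\|$. Then $\mathbb E\|\sum Y_i\|\le2\mu+b\log D$, and

$$\mathbb P\Big(\Big\|\sum(Y_i-\mathbb EY_i)\Big\|>x\Big)\le2D\exp\Big(-\frac{cx^2}{b(\mu+x)}\Big).$$

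**(F3)** (Symmetrization and contraction [25].) For i.i.d. matrices $X_i$, independent random signs $\epsilon_i$, and a 1-Lipschitz $f$ with $f(0)=0$,

$$\mathbb E\sup_{\|V\|_*\le1}\Big|\sum_i\big(f(\langle V,X_i\rangle)-\mathbb Ef(\langle V,X_i\rangle)\big)\Big|\le4\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|.$$

**(F4)** (Talagrand's inequality [25].) For i.i.d. $X_i$ and a separable class of functions bounded by 2, let $Z=\sup_f|\sum_{i\le n}(f(X_i)-\mathbb Ef)|$. With probability at least $1-e^{-K}$, we have $Z\le C(\mathbb EZ+n\sup_f\mathbb Ef^2+K)$.

**(F5)** [26] Nonnegative adapted variables satisfy $\mathbb E(\sum U_a)^{1/2}\le C\,\mathbb E(\sum\mathbb E[U_a\mid\mathcal F_{a-1}])^{1/2}$.

**(F6)** [27] Let $X$ be a sum of conditionally symmetric martingale differences in a Euclidean space, whose squared norms sum to at most $b^2$ almost surely. Then $\mathbb P(\|X\|>x)\le2e^{-x^2/(2b^2)}$.

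**(F7)** (Stahl's theorem [28].) For symmetric $Y,H$, there is a positive measure $\mu$ on $[-\|H\|,\|H\|]$ such that $\operatorname{tr}e^{Y+sH}=\int e^{sx}\,d\mu(x)$ for all real $s$.

The next lemma adapts the comparison method of [19] to a martingale.

**Lemma 5 (Gaussian comparison).** *Let $\xi_a\in\mathbb R^d$ be finitely many martingale differences with conditional covariance at most $I$. Let $z_a\in\mathbb R^d$ be predictable. If $\sum z_az_a^\top\preceq bI$ and $\|\xi_a\|\|z_a\|\le B$ almost surely, then*

$$\mathbb E\Big\|\sum_a\xi_az_a^\top\Big\|^2\le C(bd+B^2\Lambda^2).$$

*Proof.* Put $\theta=1/\max(B,\sqrt b)$ and

$$F(X)=\operatorname{tr}\exp\left(\theta\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\right).$$

This function is convex, and $e^{\theta\|X\|}\le F(X)\le2d\,e^{\theta\|X\|}$. Combine (F7) with the inequalities $e^x\le1+x+x^2$ on $[-1,1]$ and $\cosh x\ge1+x^2/2$ on $\mathbb R$. This gives

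$$F(X+H)\le F(X)+DF(X)[H]+D^2F(X)[H,H]\qquad(\|H\|\le B),$$

$$\tfrac12\big(F(X+H)+F(X-H)\big)\ge F(X)+\tfrac12D^2F(X)[H,H]\qquad(\text{all }H).$$

Let $\gamma$ be an independent standard Gaussian vector. The form $D^2F(X)$ is positive semidefinite. Therefore, conditionally on the past and for every $X$,

$$\mathbb EF(X+\xi_az_a^\top)\le F(X)+\mathbb ED^2F(X)[\gamma z_a^\top,\gamma z_a^\top]\le\mathbb EF(X+\sqrt2\gamma z_a^\top).\tag{7}$$

Let $X_a=\sum_{a'\le a}\xi_{a'}z_{a'}^\top$ and $V_a=bI-\sum_{a'\le a}z_{a'}z_{a'}^\top$. Let $G$ be an independent standard Gaussian matrix. The matrix $V_a$ is predictable, and $GV_a^{1/2}+\gamma z_a^\top$ has the same conditional law as $GV_{a-1}^{1/2}$. By (7), the process $\mathbb E_GF(X_a+\sqrt2GV_a^{1/2})$ is a supermartingale.

For the full sum $X$, Jensen's inequality, the bound $\mathbb E\|G\|\le2\sqrt d$, and Gaussian concentration now give

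$$\mathbb Ee^{\theta\|X\|}\le\mathbb EF(\sqrt{2b}\,G)\le2d\exp\big(2\theta\sqrt{2bd}+1\big).$$

Integrating the resulting tail bound and using $\Lambda^2\le Cd$ proves the claim. ∎

## Appendix B. Proof of Theorem 1

**Proof of Lemma 1.** Put $B_j=\Gamma^{-1/2}A^j$. Then

$$z_t=\sum_{s<t}B_{t-1-s}w_s,\qquad\sum_{j<T}(T-j)B_jB_j^\top=I.\tag{8}$$

Thus $\|B_j\|^2\le1/(T-j)$. Use this bound when $T-j\le d$, and use the trace of (8) for the remaining $j$. The result is

$$\sum_j\|B_j\|^2\le\Lambda+1.\tag{9}$$

Let $\mathbf w$ stack $w_0,\dots,w_{T-1}$. For block matrices $P,Q\succeq0$, independence and (4) give

$$\begin{aligned}\mathbb E[\mathbf w^\top P\mathbf w\;\mathbf w^\top Q\mathbf w]&=\sum_s\mathbb E[w_s^\top P_{ss}w_s\,w_s^\top Q_{ss}w_s]+\sum_{s\ne r}\big(\operatorname{tr}P_{ss}\operatorname{tr}Q_{rr}+2\langle P_{sr},Q_{sr}\rangle\big)\\&\le2\nu\sum_s\|P_{ss}\|\|Q_{ss}\|+3\operatorname{tr}P\operatorname{tr}Q.\end{aligned}\tag{10}$$

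*(a)* The quadratic form $v^\top Sv$ has trace 1. The form $\operatorname{tr}S$ has trace $d$, and its diagonal blocks have norm at most $\Lambda+1$ by (9). So (10) gives the first two bounds. Applying (10) to $\|z_t\|^2$ and summing over $t$ gives

$$\sum_t\mathbb E\|z_t\|^4\le2\nu\sum_j(T-j)\|B_j\|^4+3d^2\le C\nu\Lambda .$$

*(b)* Write $S=\sum_{s<T}D_s+S^\circ$, where

$$D_s=\sum_{j<T-s}B_jw_sw_s^\top B_j^\top$$

and $S^\circ$ collects the terms involving two different noise vectors.

Remove from $D_s$ the $i-1$ terms with the largest $j$, or all terms if there are fewer. The removed part has rank at most $i-1$. Every remaining term has $T-j\ge s+i$, so (8) bounds the remainder by $\|w_s\|^2I/(s+i)$. The $i$-th largest eigenvalue of $D_s$ is therefore at most $\|w_s\|^2/(s+i)$, and

$$\mathbb E\|D_s\|_4^2\le C\nu(s+1)^{-3/2}.$$

The $D_s$ are independent, their means sum to $I$, and $\|I\|_4^2=\sqrt d$. By (F1), $\mathbb E\|\sum_sD_s\|_4^2\le C\nu$.

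If $P$ is the matrix of the form $v^\top Sv$, then $\mathbb E(v^\top S^\circ v)^2=2\sum_{s\ne r}\|P_{sr}\|_F^2\le2$. Polarization gives $\mathbb E\|S^\circ\|_F^2\le2d^2$. Hence $\mathbb E\|S\|_4^2\le C\nu$. The last claim follows from (F1), because $\|Y\|_4\le\|S\|_4$. ∎

**Proof of Lemma 2.** By symmetry of the noise, $\psi_a$ is conditionally centered. Its covariance is at most $I$, and its norm is at most $\tau$.

Apply Lemma 1(b) to $Y=\tau^{-2}\sum_t\|\psi(w_t)\|^2z_tz_t^\top$. This gives

$$\mathbb E\Big\|\sum_a\|\psi_a\|^2z_az_a^\top\Big\|\le dm+C\tau^2\sqrt{\nu m}\le Cdm,\tag{11}$$

which proves the second bound. For the first, call $a$ *heavy* if $\|z_a\|^2>m/(L\Lambda^2)$, and *light* otherwise. This classification is predictable.

*Heavy indices.* By Lemma 1(a), their number $H$ satisfies

$$\mathbb EH\le CL^2\nu\Lambda^5/m\le C\Lambda^5/L.$$

Their contribution is $WZ^\top$, where $W$ has columns $\epsilon_a\psi_a$ and $Z$ has columns $z_a$. Let $O$ be the off-diagonal part of $W^\top W$. For $a<a'$, the conditional mean of $\langle\psi_a,\psi_{a'}\rangle^2$ given the past of $a'$ is at most $\tau^2$. So (F5) gives

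$$\mathbb E\|O\|_F\le C\tau\,\mathbb EH\le C\sqrt d\,\Lambda^5\le Cd .$$

Moreover,

$$\|WZ^\top\|^2\le\Big\|\sum_a\|\psi_a\|^2z_az_a^\top\Big\|+\Big\|\sum_iS_i\Big\|\,\|O\|_F .$$

Take square roots. Then (11), Cauchy–Schwarz and $\mathbb E\|\sum S_i\|\le Cm$ give $\mathbb E\|WZ^\top\|\le C\sqrt{dm}$.

*Light indices.* For $j\ge0$, let $X^{(j)}$ be the sum over those light $a$ with $\sum_{a'\le a}z_{a'}z_{a'}^\top\preceq2^jmI$. Lemma 5, with $B=\sqrt{2dm}/\Lambda$, gives $\mathbb E\|X^{(j)}\|^2\le C2^jdm$.

Let $j^*$ be the least $j\ge0$ with $\|\sum S_i\|\le2^jm$. The light contribution equals $X^{(j^*)}$, and Lemma 1(b) gives $\mathbb P(j^*=j)\le C4^{-j}$. By Cauchy–Schwarz,

$$\mathbb E\|X^{(j^*)}\|\le C\sum_j(2^jdm\cdot4^{-j})^{1/2}\le C\sqrt{dm}.$$

This proves the first bound.

For the third, take the $\epsilon_a$ to be independent random signs. For every unit $u$, the Khintchine–Kahane inequality gives

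$$\Big(\sum_a\|z_a\|^2(u^\top\psi_a)^2\Big)^{1/2}\le C\,\mathbb E_\epsilon\Big\|\sum_a\epsilon_a\psi_az_a^\top\Big\|.$$

Take the supremum over $u$ and apply the first bound. ∎

The adversary can make the two halves of the data dependent. The next lemma shows that Step 5 handles this.

**Lemma 6 (Voting).** *Assume (5). Suppose that for every fixed accurate calibration there is an event of probability at least $1-\delta/20$, determined by the clean estimation data, on which $\|\hat\Theta-\Theta^*\|\le\varepsilon$ for all admissible corruptions. Then $\|(\hat A-A)\Gamma^{1/2}\|\le C\varepsilon$ with probability at least $1-\delta$.*

*Proof.* A large constant in (5) makes $M/\nu$ as large as we wish and ensures $n\ge N/8$. By Lemma 1(b) and Chebyshev's inequality, a clean calibration bucket is accurate with probability at least $0.99$. By Hoeffding's inequality, at least $0.9K$ are accurate, except with probability $e^{-cK}\le\delta/2$.

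The two clean halves are independent. By Markov's inequality, with probability at least $1-\delta/2$, the assumed event fails for at most $K/10$ of the accurate clean calibrations. At most $K/100$ calibration buckets are corrupted.

A majority of the runs therefore have an accurate calibration and error at most $\varepsilon$. It follows that $\bar\Gamma$ exists and satisfies $\Gamma/3\preceq\bar\Gamma\preceq3\Gamma$. The property of the center completes the proof. ∎

For the remaining upper bounds, fix an accurate calibration. Then $y_t=Jz_t$ for a fixed matrix $J$ with $JJ^\top=\Sigma$. The bounds of Lemmas 1 and 2 thus carry over to $y_t$, up to constants.

**Proof of Theorem 1.** Let $\rho=C_\rho\sqrt{d/M}$. Call a clean estimation bucket *regular* if it satisfies the hypotheses of Lemma 3 with $m=M$, and also

$$\|g_j(\Theta^*)\|\le C\sqrt{d/M},\qquad\sum_a\|w_a\|^2\le CdTM.\tag{12}$$

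A bucket is regular with probability at least $0.99$, by Markov's inequality and the following observations.

- Hypothesis 1 follows from Lemma 1(b).
- Hypothesis 2 follows from Lemma 2 once $L$ is large.
- Hypothesis 3 holds once $M/\nu$ is large, since $\mathbb E\max_a\|z_a\|^2\le\mathbb E\max_i\|S_i\|\le C\sqrt{\nu M}$.
- The bounds (12) follow from Lemma 2 and $\mathbb E\|w\|^2=d$.

Hence, except with probability $e^{-cK}$, at least $0.91K$ clean buckets are regular. For every admissible corruption,

$$\text{at least }0.9K\text{ estimation buckets are regular and uncorrupted.}\tag{13}$$

On such a bucket, $-g_j$ is the gradient of

$$f_j(\Theta)=\frac{\tau^2}M\sum_{i,t}\left(\sqrt{1+\|x^{(i)}_{t+1}-\Theta y^{(i)}_t\|^2/\tau^2}-1\right).$$

This function is nonnegative and strictly convex, and its gradient is 2-Lipschitz. Its value at the least-squares fit is at most $\frac1{2M}\sum_a\|w_a\|^2\le CdT$. Each step decreases it by at least $\|g_j\|_F^2/4$. So Step 3 stops within its budget, at a point $\Theta_j$ where $e=g_j(\Theta_j)$ satisfies $\|e\|_F\le\sqrt{2/M}$.

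Consider the continuous map

$$\Delta\mapsto\Delta-g_j(\Theta^*-\Delta)+e .$$

For $\|\Delta\|\le\rho$, Lemma 3 and (12) bound the norm of its value by $\|\Delta\|/10+C\sqrt{d/M}$. For large $C_\rho$, it therefore maps the ball $\{\|\Delta\|\le\rho/3\}$ into itself. Brouwer's theorem gives a $\Delta$ in this ball with $g_j(\Theta^*-\Delta)=e$. Strict convexity makes $g_j$ injective, so $\Theta_j=\Theta^*-\Delta$.

By (13), the center satisfies $\|\Theta_0-\Theta^*\|\le\rho$. Since $1/M\le C(\ell/N+\eta)$, Lemma 6 gives the result. ∎

## Appendix C. Proof of Theorem 2

The constants are chosen in the order $C_0$, $L$, $C_1$, $C_2$, $C_\rho$, $c_0$, and finally the constant in the requirement on $N$.

**Proof of Lemma 4: the median rule.** Let $g_j^*$ be the clean value of $g_j(\Theta^*)$. Orthogonality of martingale differences gives $\mathbb E(u^\top g_j^*v)^2\le2/M$ for unit $u,v$. Put $\alpha=C'\sqrt{(d+K)/n}$ and

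$$Z=\sup_{u,v}\sum_j\min\{1,|u^\top g_j^*v|/\alpha\}.$$

By (F3) and Lemma 2 with $m=n$,

$$\mathbb EZ\le\frac C\alpha\Big(\frac K{\sqrt M}+\frac{\sqrt{dn}}M\Big)\le\frac K{20}$$

for large $C'$. The bounded differences inequality gives $Z\le K/10$, except with probability $e^{-cK}$.

Combine this with (13) and Lemma 3. For all unit $u,v$ and all $\|\Delta\|\le\rho$, at least $0.8K$ observed buckets satisfy

$$|u^\top(g_j(\Theta^*-\Delta)-\Delta)v|\le\alpha+\|\Delta\|/10 .$$

The objective of the median rule is thus at most $\alpha+\|\Delta\|/10$ at $U=\Delta$, and hence also at its minimizer. For each $u,v$, the two corresponding majorities share a bucket. Therefore $\|U(\Theta^*-\Delta)-\Delta\|\le2\alpha+\|\Delta\|/5$. ∎

For the spectral rule, let $h_i^*$ be the clean value of $h_i(\Theta^*)$. These matrices are i.i.d. and centered, and $\mathbb E\langle V,h_i^*\rangle^2\le2\|V\|_F^2$. Put

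$$Y_i=\operatorname{vec}(h_i^*)\operatorname{vec}(h_i^*)^\top,\qquad\beta=\sqrt{n(d+K)}/K .$$

We will use

$$n/\beta^2\le K,\qquad\sqrt{dn}/\beta\le K,\qquad dM/\beta^2\le K.\tag{14}$$

**Lemma 7 (Good weights).** *For all sufficiently small $c_0$, with probability at least $1-2e^{-K}$, some $p\in[0,1]^n$ satisfies*

$$\sum_i(1-p_i)\le CK,\qquad\Big\|\sum_ip_ih_i^*\Big\|\le CK\beta,\qquad\Big\|\sum_ip_iY_i\Big\|\le CK\beta^2.\tag{15}$$

*Here $C$ does not depend on $c_0$.*

*Proof.* We first bound the tail of $\|h_i^*\|_F$. The increments of $h_i^*$ in $t$ are conditionally symmetric, and their squared Frobenius norms sum to at most $b^2=\tau^2R$. By Doob's inequality, a partial sum exceeds $b$ in norm with probability at most $2d^2/b^2$. At the first such time, its norm is at most $2b$. Applying (F6) to the later increments gives

$$\mathbb P(\|h_i^*\|_F>2b+x)\le(4d^2/b^2)\,e^{-x^2/(2b^2)}.$$

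Take $B=dM/\Lambda$ and $x=\sqrt B/2$. For small $c_0$,

$$\mathbb P(\|h_i^*\|_F^2>B)\le\frac{8d\Lambda^2}{Lc_0M}\,e^{-\Lambda/(16Lc_0)}\le\frac1M.\tag{16}$$

It suffices to show that

$$Z=\min_{p\in[0,1]^n}\Big\{\sum_i(1-p_i)+\beta^{-1}\Big\|\sum_ip_ih_i^*\Big\|+\beta^{-2}\Big\|\sum_ip_iY_i\Big\|\Big\}$$

is at most $CK$. Let $V$ range over $\{\|V\|_*\le1\}$, and let $P$ range over $\{P\succeq0,\ \operatorname{tr}P=1\}$. The minimax theorem gives

$$Z=\sup_{V,P}\sum_i\min\Big\{1,\frac{\langle V,h_i^*\rangle}\beta+\frac{\langle P,Y_i\rangle}{\beta^2}\Big\}.$$

For $x'\ge0$, we have $\min(1,x+x')\le\operatorname{clip}_1(x)+\min(2,x')$. Thus $Z\le Z_1+Z_2$, where

$$Z_1=\sup_V\sum_i\operatorname{clip}_1\big(\langle V,h_i^*\rangle/\beta\big),\qquad Z_2=\sup_P\sum_i\min\big\{2,\langle P,Y_i\rangle/\beta^2\big\}.$$

Every summand $f$ in either class satisfies $n|\mathbb Ef|+n\mathbb Ef^2\le Cn/\beta^2\le CK$. For the first class, this uses $\mathbb Eh_i^*=0$ and $|x-\operatorname{clip}_1(x)|\le x^2$.

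By (F3) and Lemma 2, the centered supremum of the first class has expectation at most $C\sqrt{dn}/\beta\le CK$. For the second class, (F2), (14) and (16) give

$$\mathbb EZ_2\le\beta^{-2}\,\mathbb E\Big\|\sum_iY_i\mathbf 1\{\|Y_i\|\le B\}\Big\|+\frac{2n}M\le\frac{C(n+B\Lambda)}{\beta^2}+2K\le CK .$$

Its summands are nonnegative, so its centered supremum is at most $Z_2+CK$. Applying (F4) to both classes proves the lemma. ∎

**Proof of Lemma 4: the spectral rule.** Here $M\ge C\nu\Lambda^3$. We first check the hypotheses of Lemma 3, with $m=n$, for the clean pairs having $\chi_t=1$.

- By Lemma 1(a), $\|\mathbb E\sum_t\chi_ty_ty_t^\top-\Sigma\|\le C\nu\Lambda/R\le1/100$. Each trajectory contributes a matrix of norm at most $R$ to hypothesis 1.
- In each sum of hypothesis 2, a trajectory contributes a matrix of norm at most $\tau^2R$. Its mean is at most $2dI\preceq(4\tau^2/L)I$.
- Hypothesis 3 holds for small $c_0$, because $\rho^2R\le C_\rho^2c_0d$.

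Since $n/R=K\Lambda^2/c_0$, (F2) shows that all three hypotheses hold, except with probability $Cd\,e^{-cn/R}\le e^{-K}$.

Fix $\|\Delta\|\le\rho$ and put $\Theta=\Theta^*-\Delta$. Let $e_i$ be the clean value of $h_i(\Theta)-h_i^*$. Lemma 3 gives

$$\Big\|\sum_ie_i-n\Delta\Big\|\le n\|\Delta\|/10.\tag{17}$$

The map $\psi$ is 1-Lipschitz. So for $\|V\|_F=1$, Cauchy–Schwarz gives

$$\sum_i\langle V,e_i\rangle^2\le R\|\Delta\|^2\sum_{i,t}\chi^{(i)}_t\|Vy^{(i)}_t\|^2\le2Rn\|\Delta\|^2.\tag{18}$$

Take $p$ from Lemma 7 and set it to zero on the corrupted trajectories. By Cauchy–Schwarz, this changes $\sum p_ih_i^*$ by at most $(K\cdot CK\beta^2)^{1/2}$. Hence (15) persists, and $p$ is feasible for the semidefinite program when $C_1$ is large. By (15) and (18), the computed weights $q$ satisfy

$$\lambda_\Theta(q)\le2\lambda_\Theta(p)\le CK\beta^2+CRn\|\Delta\|^2 .$$

With $h_i(\Theta)$ now denoting the observed scores,

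$$n\big(U(\Theta)-\Delta\big)=\sum_i(q_i-p_i)h_i(\Theta)+\sum_ip_ih_i^*-\sum_i(1-p_i)e_i+\Big(\sum_ie_i-n\Delta\Big).$$

We have $\sum|q_i-p_i|\le2C_1K$ and $|q_i-p_i|\le q_i+p_i$. So the first term has Frobenius norm at most $\big(2C_1K(\lambda_\Theta(q)+\lambda_\Theta(p))\big)^{1/2}$. The second is bounded by (15), the third by (18) and Cauchy–Schwarz, and the fourth by (17). As $KR\le c_0n$, we obtain

$$\|U(\Theta)-\Delta\|\le C\sqrt{\frac{d+K}n}+\Big(\frac1{10}+C\sqrt{c_0}\Big)\|\Delta\|.$$

A small $c_0$ completes the proof. ∎

**Proof of Theorem 2.** Note that $(d+K)/n\le2d/M$. If $C_\rho\ge3C_2$, Lemma 4 keeps every iterate within $\rho$ of $\Theta^*$. After $\lceil\log_2K\rceil$ updates,

$$\|\hat\Theta-\Theta^*\|\le\frac\rho K+2C_2\sqrt{\frac{d+K}n}\le C\sqrt{\frac{d+K}n}.\tag{19}$$

The failure probability is at most $Ce^{-cK}\le\delta/40$. Lemma 6 now gives (6). The spectral rule solves $O(K\log K)$ semidefinite programs of polynomial size. ∎

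## Appendix D. Proof of Theorem 3

If $\eta N\le d+\ell$, Theorem 2 already gives the claim. Otherwise $K\ge d+\ell$, and (19) gives $\|\hat\Theta-\Theta^*\|/\hat\sigma\le\rho_1:=C/\sqrt M$. We refine each candidate before Step 5.

For unit vectors $u,v$ and a vector $\theta\in\mathbb R^d$, define a statistic of one trajectory as follows. Put $b=C_3\sqrt\nu$, $\zeta_t=v^\top y_t$, $F_0=0$, and

$$F_t=F_{t-1}+\mathbf 1\{|\zeta_t|\le b,\ |F_{t-1}|\le b\}\;\zeta_t\operatorname{clip}_{20}\big(u^\top x_{t+1}/\hat\sigma-\theta^\top y_t\big).$$

For arbitrary data, $|F_T|\le21b$. Write $\theta_u=\Theta^{*\top}u/\hat\sigma$ and $\Delta=\theta_u-\theta$.

**Lemma 8 (Stopped score).** *If $C_3$ is large and $\|\Delta\|\le c/\sqrt\nu$, a clean trajectory satisfies*

$$\mathbb EF_T^2\le C,\qquad|\mathbb EF_T-v^\top\Delta|\le\|\Delta\|/10.$$

*Proof.* Let $\mu_t=\Delta^\top y_t$ and $f(\mu)=\mathbb E\operatorname{clip}_{20}(u^\top w/\hat\sigma+\mu)$. The function $f$ is odd, nondecreasing and 1-Lipschitz. By Chebyshev's inequality, its slope on $[-1,1]$ is at least $0.99$. Hence

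$$|f(\mu)-\mu|\le0.01|\mu|+|\mu|\mathbf 1\{|\mu|>1\}.$$

Put $W=\sum_t|\zeta_t\mu_t|$. Cauchy–Schwarz and Lemma 1(a) give $\mathbb EW\le1.01\|\Delta\|$ and $\mathbb EW^2\le C\nu\|\Delta\|^2$.

The drift of $F$ at time $t$ is $\zeta_tf(\mu_t)$ times the indicator, so the accumulated drift is at most $W$ in absolute value. The martingale part has variance at most $400\,\mathbb E\sum\zeta_t^2\le C$. Doob's inequality gives $\mathbb E\max_tF_t^2\le C$, with $C$ independent of $C_3$.

Let $\mathcal E$ be the event that some indicator vanishes or some $|\mu_t|>1$. Markov's inequality gives $\mathbb P(\mathcal E)\le C/b^2+2\|\Delta\|^2$. Since $\mathbb E\sum_t\zeta_t\mu_t=v^\top\Sigma\Delta$,

$$|\mathbb EF_T-v^\top\Delta|\le0.01\|\Delta\|+0.01\,\mathbb EW+\mathbb E[W\mathbf 1_{\mathcal E}]\le\Big(0.03+\frac C{C_3}+C\sqrt\nu\|\Delta\|\Big)\|\Delta\| .$$

This proves the lemma. ∎

Put $r=C_4\big(\sqrt{(d+\ell)/n}+\eta\sqrt\nu\big)$. Since $K\ge d+\ell$, $\eta\le1/M$ and $M\ge\nu$, we have $r\le2C_4/\sqrt M$. A large constant in (5) therefore makes $\rho_1+r$ smaller than any fixed multiple of $1/b$.

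Let $\mathcal S$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Let $\mathcal N$ be a fixed maximal $r$-separated subset of $\mathbb R^d$. Write $\hat F(u,v,\theta)$ for the average of $F_T$ over the observed estimation trajectories.

Consider $u,v\in\mathcal S$ and $\theta\in\mathcal N$ with $\|\Delta\|\le2\rho_1+r$. By Bernstein's inequality, the clean average is within $(r+\|\Delta\|)/10$ of its mean, except with probability $2\exp(-cn(r+\|\Delta\|)^2)$. For each $u$, at most $(2j+1)^d$ points of $\mathcal N$ have $(j-1)r\le\|\Delta\|<jr$. For large $C_4$, the total failure probability is thus at most

$$2\cdot25^d\sum_{j\ge1}(2j+1)^de^{-cnr^2j^2}\le\delta/40 .$$

Corruption changes each average by at most $42b\,\eta N/n\le r/10$. With Lemma 8, we obtain for all these triples

$$|\hat F(u,v,\theta)-v^\top\Delta|\le(r+\|\Delta\|)/5.\tag{20}$$

For $u\in\mathcal S$, let $\hat\theta_u$ minimize $\max_{v\in\mathcal S}\hat F(u,v,\theta)$ over those $\theta\in\mathcal N$ within $\rho_1+r$ of $\hat\Theta^\top u/\hat\sigma$. The net point nearest to $\theta_u$ is eligible, and by (20) its value is at most $7r/5$. Also $\max_{v\in\mathcal S}v^\top\Delta\ge\|\Delta\|/2$. A second use of (20) gives $\|\hat\theta_u-\theta_u\|\le6r$.

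Finally, let $\Theta'$ minimize $\max_{u\in\mathcal S}\|\Theta'^\top u/\hat\sigma-\hat\theta_u\|$. Comparison with $\Theta^*$ and the net property give $\|\Theta'-\Theta^*\|\le24r\hat\sigma$. Use $\Theta'$ in place of $\hat\Theta$ in Step 5, and apply Lemma 6. ∎

## Appendix E. Proof of Theorem 4

In this appendix, trajectories are the original ones, without differencing.

**Part (a).** Let $v$ be a unit eigenvector of $\Gamma(A_0)$ for its least eigenvalue $\lambda$. For $\|\theta\|\le1/4$, put $A_\theta=A_0+\theta v^\top/\sqrt\lambda$. Let $P_\theta$ be the law of one trajectory, a centered Gaussian with covariance $\Omega_\theta$.

The chain rule gives $\mathrm{KL}(P_0\|P_\theta)=\|\theta\|^2/2$. So the eigenvalues $\omega$ of $\Omega_\theta^{-1}\Omega_0$ satisfy $\sum(\omega-1-\log\omega)\le1/16$, which confines them to $[1/2,2]$. It follows that $\frac12\Gamma(A_0)\preceq\Gamma(A_\theta)\preceq2\Gamma(A_0)$. A second use of the chain rule gives

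$$\mathrm{KL}(P_\theta^{\otimes N}\|P_{\theta'}^{\otimes N})\le N\|\theta-\theta'\|^2 .$$

First test $\theta=0$ against a point with $\|\theta\|^2=\ell/(16N)$. By the Bretagnolle–Huber inequality, one of the two error probabilities is at least $\frac14\delta^{1/16}>\delta$. This gives the lower bound $c\sqrt{\ell/N}$, which suffices when $d=1$.

For $d\ge2$, put $r^2=d/(100N)$ and choose $2^d$ points in the ball of radius $r$ that are $r/2$-separated. By Fano's inequality, some error probability is at least

$$1-\frac{d/25+\log2}{d\log2}>\frac18 .$$

This gives the lower bound $c\sqrt{d/N}$. The larger of the two bounds proves (a).

**Parts (b) and (c).** Let $u=(1,\dots,1)^\top/\sqrt d$, and define $p$ by $1/p=(\kappa-3)d^2+3$. Then $\nu/4\le1/p\le\nu$ and $p\le1/7$.

Take $w=\xi u+\gamma$, where $\gamma$ is standard Gaussian on $u^\perp$. The independent scalar $\xi$ equals $\pm p^{-1/2}$ with probability $p/2$ each, and is zero otherwise. This noise has covariance $I$, and

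$$\mathbb Ew(i)^4=3+(1/p-3)/d^2=\kappa .$$

Fix a unit vector $e\perp u$ and a number $D>0$. Compare

$$A=aI\qquad\text{and}\qquad A'=aI+\alpha eu^\top,\qquad\text{where }\alpha=Da^{1-T}.$$

For large $a$, both systems satisfy $\sqrt{\lambda_{\min}(\Gamma)}\ge(a-\alpha)^{T-1}\ge a^{T-1}/2$. Any single estimate therefore has $\operatorname{err}\ge D/4$ for at least one of them.

In both systems, $u^\top x_{t+1}=a\,u^\top x_t+\xi_t$. Condition on the $\xi_t$. The projections of $x_{t+1}-ax_t$ onto $u^\perp$ are then independent Gaussians with identity covariance, and they determine the trajectory. Their means are $0$ under $A$ and $\alpha(u^\top x_t)e$ under $A'$. Hence the total variation distance $\pi$ between the two laws of one trajectory satisfies

$$\pi\le\mathbb E\min\Big\{1,\frac\alpha2\Big(\sum_{t=1}^T(u^\top x_t)^2\Big)^{1/2}\Big\}\ \xrightarrow[a\to\infty]{}\ \mathbb E\min\Big\{1,\frac{D|\xi_0|}2\Big\}=\min\Big\{p,\frac{D\sqrt p}2\Big\}.\tag{21}$$

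Couple the two data sets so that they differ in a $\mathrm{Binomial}(N,\pi)$ number of trajectories. Under $A$, the adversary substitutes the coupled $A'$ data whenever its budget permits. Under $A'$, it does nothing.

Let $q$ be the probability that the two observed data sets agree. For one of the two systems, $\operatorname{err}\ge D/4$ with probability at least $q/2$. We always have $q\ge(1-\pi)^N$. If $\eta>0$ and $\pi\le\eta/2$, Markov's inequality also gives $q\ge1/2$.

For (b), we may assume $\eta>0$. Choose $D=\eta/(2\sqrt p)\ge\eta\sqrt\nu/4$. By (21), $\pi\le\eta/2$ for large $a$. So $\operatorname{err}\ge\eta\sqrt\nu/16$ with probability at least $1/4$.

For (c), let $D$ be arbitrary and take $a$ so large that $\pi\le2p$. The hypothesis implies that $\eta\ge64/\nu$ or $N\le\nu\ell/64$.

- In the first case, $\pi\le\eta/2$, so $q/2\ge1/4>\delta$.
- In the second case, $q/2\ge\frac12e^{-4pN}\ge\frac12\delta^{1/4}>\delta$.

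Since $D$ was arbitrary, (c) follows. ∎
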